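# Minimax estimation of precision matrix entries under a sparse Cholesky factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian precision matrices whose eigenvalues are bounded away from zero and infinity and whose Cholesky factor, in a known order of the variables, has at most $k$ nonzero entries in each row and column. For factors of this kind, Wang et al. (2020) obtained the spectral norm rate $\sqrt{k^3\log p/n}$ by refitted cross validation, assuming sure screening. We determine how well a single entry can be estimated without that assumption. Let $k\ge 8$ and $p\ge\max(n,k^\nu)$ for some $\nu>3$, and take any entry outside the last $k$ rows and columns. If $k^2\log p\le n$ or $k\log p\le n^{2/3}$, its minimax absolute error has exact order

$$\frac1{\sqrt n}+\frac{k\log p}{n}+\frac{\sqrt{k^3\log p}}{n}.$$

Root-$n$ estimation is possible if and only if $k^3\log p+k^2\log^2p=O(n)$, whereas the theory for general sparse precision matrices requires $k^4\log^2p=O(n)$. The upper bound comes from screening many Cholesky regressions jointly. The lower bound hides weak regressors that are shared by several equations. When $k^2\log p/n$ is small, we also show that $\sqrt{k^3\log p/n}$ is the minimax rate in the matrix $\ell_1$ norm.

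*JEL classification:* C13, C55

*Keywords:* Cholesky decomposition; Minimax lower bound; Precision matrix; Refitted cross validation; Root-$n$ estimation

## 1. Introduction

The entries of a precision matrix determine partial correlations and the edges of a Gaussian graphical model. Its columns give the best linear hedge of one asset by all the others. When the dimension $p$ exceeds the sample size $n$, these quantities can be estimated only under structural assumptions. One approach assumes that the precision matrix itself has at most $d$ nonzero entries per column. Cai et al. (2016) obtained optimal rates in matrix norms for such classes. Ren et al. (2015) showed, under growth conditions that include $p\ge d^{\nu}$ with $\nu>2$, that the minimax error for one entry has order $n^{-1/2}+d\log p/n$.

A second approach writes the precision matrix as a sequence of regressions through the modified Cholesky decomposition, and then regularizes the regressions (Pourahmadi, 1999; Huang et al., 2006; Bickel and Levina, 2008). For sparse factors, Verzelen (2010) found minimax rates under Kullback–Leibler loss. Lee et al. (2019) obtained optimal or nearly optimal rates for the factor, together with upper bounds for the precision matrix in matrix norms. Liu and Ren (2020) treated bandable factors. Wang et al. (2020) applied the refitted cross validation (RCV) of Fan et al. (2012) to each regression. They proved the spectral norm rate $\sqrt{k^3\log p/n}$ when every selected model contains the true one and the fitted factors have at most $k$ nonzero entries per row and column.

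To our knowledge, the optimal rate for an entry of the precision matrix has not been determined under this structure. The precision matrix can have order $k^2$ nonzero entries per column, so the result of Ren et al. (2015) gives the upper bound $n^{-1/2}+k^2\log p/n$. An entry of the factor is a coefficient in one sparse regression, for which the rate is $n^{-1/2}+k\log p/n$ (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Cai and Guo, 2017).

In this paper, we show that the answer lies between these rates and contains the new term $\sqrt{k^3\log p}/n$. Under the conditions listed in the abstract, the ratio of the minimax error to the parametric error has order

$$1+\frac{k\log p}{\sqrt n}+\sqrt{\frac{k^3\log p}{n}}.$$

The last term is the rate of Wang et al. (2020). Thus, for $k\ge\log p$, the boundary $k^3\log p\asymp n$ at which their bound ceases to vanish is the exact limit of root-$n$ estimation by any method. We construct an estimator from convex programs of polynomial size that reaches this limit. It requires neither sure screening nor a minimum signal strength.

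Section 2 introduces the estimator and bounds its risk. Section 3 gives the lower bounds and the resulting minimax rates. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. A pooled RCV estimator for precision matrix entries

Let $\mathbf x=(X_1,\dots,X_p)^T\sim N(\mathbf 0,\Sigma)$ and write

$$\Omega=(\omega_{ij})=\Sigma^{-1}=\mathbf L^T\mathbf D^{-1}\mathbf L,$$

where $\mathbf L=(l_{tm})$ is unit lower triangular and $\mathbf D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Equivalently,

$$X_t=\sum_{m<t}\beta_{tm}X_m+\varepsilon_t,\qquad \beta_{tm}=-l_{tm},\tag{2.1}$$

with independent $\varepsilon_t\sim N(0,\sigma_t^2)$. If $\beta_{tm}\neq0$, we call $m$ a parent of $t$ and $t$ a child of $m$. Vectors indexed by $m<t$ are padded with zeros when needed. Row $t$ of $\mathbf L$ is then the transpose of $\boldsymbol\ell_t=\mathbf e_t-\boldsymbol\beta_t$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{(1,1)}$ for the largest absolute column sum.

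Fix $\kappa>1$. Let $\mathcal U(k)$ be the set of $\Omega$ with eigenvalues in $[\kappa^{-1},\kappa]$ such that every row and column of $\mathbf L$ has at most $k$ nonzero entries, including the diagonal. Our targets are the entry $\omega_{ij}$ and the column

$$\boldsymbol\theta_j=\Omega\mathbf e_j=\sum_{t\in J}w_t\boldsymbol\ell_t,\qquad w_t=l_{tj}/\sigma_t^2,\qquad J=\{t:l_{tj}\ne0\}.\tag{2.2}$$

Throughout, we use

$$\tau=\sqrt{\frac{\log p}{n}},\qquad \psi=\frac{k\log p+\sqrt{k^3\log p}}{n}.$$

### 2.1. A naive estimator

Suppose that each regression in (2.1) is fitted separately, with an error $\boldsymbol\delta_t$ of squared norm $O(k\tau^2)$. Even if the weights in (2.2) are known, the plug-in estimator of $\boldsymbol\theta_j$ has error $\sum_{t\in J}w_t\boldsymbol\delta_t$. Its squared norm is $O(k\tau^2)$ if the errors are orthogonal, but it can reach order $k^2\tau^2$ if they are aligned.

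Alignment arises when many equations miss the same weak regressor. Such a regressor becomes easier to find when the equations are examined together. The following heuristic calculation shows how the two effects balance.

**Example 2.1.** Let $j$ have about $k$ children, each with a coefficient of order $k^{-1/2}$. Give every child about $k$ further parents with a small coefficient $a$, and let each of these parents be shared by $r$ children. There are about $k^2/r$ such parents. Each contributes an entry of order $ra/\sqrt k$ to $\boldsymbol\theta_j$, so their total squared contribution has order $kra^2$.

A chi-square statistic pooled over the $k$ equations identifies one of them among $p$ candidates once $nra^2$ exceeds a multiple of $\log p+\sqrt{k\log p}$ (cf. Baraud, 2002). At that boundary, $kra^2$ has order $\psi$.

### 2.2. Pooled RCV estimator

Assume that $n$ is a multiple of eight, discarding at most seven observations otherwise. Split the sample into four parts of size $n_0=n/4$. Within the part in use, let $\widehat\Sigma$ be the sample second moment matrix, $\mathbf y_t$ the $t$th data column, and $\mathbf X_t$ the first $t-1$ columns. Put $\widehat\Sigma_t=\mathbf X_t^T\mathbf X_t/n_0$.

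The procedure uses an integer $s\in\{1,\dots,k\}$ and constants $K_1,K_2,K_3$. The constants depend only on $\kappa$ and are chosen sufficiently large, in that order.

*Step 1: pilot estimates.* On part 1, compute the Dantzig selector (Candès and Tao, 2007) for each $t$. It minimizes $\|\boldsymbol\beta\|_1$ subject to $\|\mathbf X_t^T(\mathbf y_t-\mathbf X_t\boldsymbol\beta)\|_\infty/n_0\le K_1\tau$. Keep its $k$ largest coordinates in absolute value to obtain $\tilde{\boldsymbol\beta}_t$, and put $\tilde{\boldsymbol\ell}_t=\mathbf e_t-\tilde{\boldsymbol\beta}_t$.

*Step 2: bias correction.* Separately on parts 2 and 3, let $\Theta_t$ be the matrix of smallest Frobenius norm satisfying

$$\max_{|S|,|S'|\le s}\big\|(\Theta_t\widehat\Sigma_t-\mathbf I)_{S,S'}\big\|\le K_2\sqrt s\,\tau,\qquad \max_m(\Theta_t\widehat\Sigma_t\Theta_t^T)_{mm}\le2\kappa.\tag{2.3}$$

Take $\Theta_t=\mathbf 0$ if the constraints are infeasible. Compute

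$$\mathbf Y_t=\frac{\Theta_t\mathbf X_t^T(\mathbf y_t-\mathbf X_t\tilde{\boldsymbol\beta}_t)}{n_0},\qquad v_{tm}=(\Theta_t\widehat\Sigma_t\Theta_t^T)_{mm},\qquad \widehat\sigma_t^2=\tilde{\boldsymbol\ell}_t^T\widehat\Sigma\tilde{\boldsymbol\ell}_t,$$

with $Y_{tm}=v_{tm}=0$ for $m\ge t$. For $s=1$, this is essentially the correction of Javanmard and Montanari (2014).

*Step 3: pooled screening.* Put $\lambda=K_3(\tau+k\tau^2)$. Using part 2, select

$$\widehat J=\{j\}\cup\{t>j:|\tilde\beta_{tj}+Y_{tj}|>\lambda\}.$$

Using part 3, give variable $m$ the score

$$R_m=\sum_{t\in\widehat J}\big(Y_{tm}^2-\widehat\sigma_t^2v_{tm}/n_0\big).$$

Let $\widehat H$ consist of the $N=\lceil n\psi\rceil$ variables with the largest scores.

*Step 4: refitting.* Let $\mathcal V$ be the span of $\{\tilde{\boldsymbol\ell}_t:t\in\widehat J\}$ and $\{\mathbf e_m:m\in\widehat H\}$. On part 4, compute

$$\widehat{\boldsymbol\theta}_j\in\operatorname*{argmin}_{\mathbf z\in\mathcal V,\ \|\mathbf z\|\le\kappa}\Big\{\tfrac12\mathbf z^T\widehat\Sigma\mathbf z-z_j\Big\}.\tag{2.4}$$

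To estimate an entry, divide the sample into halves. Apply Steps 1–4 to the first half, with $n/2$ in place of $n$, to obtain $\widehat{\boldsymbol\theta}_i$ and $\widehat{\boldsymbol\theta}_j$. With $\widehat\Sigma$ computed from the second half, form

$$\mathbf e_i^T\widehat{\boldsymbol\theta}_j+\mathbf e_j^T\widehat{\boldsymbol\theta}_i-\widehat{\boldsymbol\theta}_i^T\widehat\Sigma\widehat{\boldsymbol\theta}_j.\tag{2.5}$$

Exchange the halves, and let $\widehat\omega_{ij}$ be the average of the two values. Formula (2.5) is the de-sparsifying step of Janková and van de Geer (2015), and the exchange follows Fan et al. (2012).

Step 3 is a form of group thresholding. Lounici et al. (2011) exploit groups when regressions share a sparse support. Collier and Dalalyan (2017) use group thresholding to estimate a sum of vectors of which few are nonzero. Here all the summands may be nonzero and their supports may be unrelated. We also make no attempt to retain every relevant variable. For $k\gg\log p$, the space $\mathcal V$ has dimension of order $\sqrt{k^3\log p}$, while $\boldsymbol\theta_j$ may have order $k^2$ nonzero entries.

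### 2.3. Asymptotic properties

We use the following conditions.

**(C1)** The observations are independent $N(\mathbf 0,\Omega^{-1})$ vectors with $\Omega\in\mathcal U(k)$.

**(C2)** $p\ge n$ and $\psi\le c_0$, where $c_0>0$ is a sufficiently small constant depending on $\kappa$.

**(C3)** $k\ge8$ and $p\ge k^\nu$ for a fixed $\nu>3$.

Distributions in (C1) satisfy the tail and eigenvalue conditions (A1) and (A3) of Wang et al. (2020). Condition (C2) is used for the upper bounds and (C3) for the lower bounds. Positive constants $c$ and $C$ depend only on $\kappa$ and, where (C3) is assumed, on $\nu$.

**Theorem 1.** *Assume (C1) and (C2), and put $\psi_s=\psi+k^4\tau^4/s$. Let $\mathbf S_n$ be the second moment matrix of the full sample. For all $i$ and $j$,*

$$\mathrm E\|\widehat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|^2\le C\psi_s,\qquad \mathrm E\big|\widehat\omega_{ij}-\omega_{ij}+\boldsymbol\theta_i^T(\mathbf S_n-\Sigma)\boldsymbol\theta_j\big|\le C\psi_s.\tag{2.6}$$

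*In particular, $\mathrm E|\widehat\omega_{ij}-\omega_{ij}|\le C(n^{-1/2}+\psi_s)$. If $k^3\log p+k^2\log^2p=o(n)$, then for any choice of $s$, uniformly over $\mathcal U(k)$,*

$$\frac{\sqrt n(\widehat\omega_{ij}-\omega_{ij})}{(\omega_{ii}\omega_{jj}+\omega_{ij}^2)^{1/2}}\to N(0,1)\quad\text{in distribution}.$$

The limiting variance is the same as in Ren et al. (2015), and Theorem 1 shows that its plug-in estimator is consistent.

For $s=1$, the procedure needs only sorting and convex programs of polynomial size. This choice gives $\psi_1=O(\psi)$ whenever $k^3\log p=O(n)$, which covers the sparsity range of Wang et al. (2020). The choice $s=k$ imposes exponentially many constraints in (2.3). We use it to identify the minimax rate over a wider range.

## 3. Minimax lower bounds

### 3.1. Entries and columns

Define the minimax risks under (C1) by

$$\mathcal R_{ij}=\inf_{\check\omega}\sup_{\Omega\in\mathcal U(k)}\mathrm E|\check\omega-\omega_{ij}|,\qquad \mathcal R_j=\inf_{\check{\boldsymbol\theta}}\sup_{\Omega\in\mathcal U(k)}\mathrm E\|\check{\boldsymbol\theta}-\boldsymbol\theta_j\|^2,$$

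where the infima are over all estimators.

**Theorem 2.** *Under (C3), for every $n\ge1$ and all $i,j\le p-k$,*

$$\mathcal R_{ij}\ge c\min\{1,n^{-1/2}+\psi\},\qquad \mathcal R_j\ge c\min\{1,\psi\}.$$

The restriction on $i$ and $j$ leaves room for their children. Some restriction is necessary, since $\omega_{pp}=\sigma_p^{-2}$ involves only one regression.

The proof compares one distribution with a mixture, as in Ren et al. (2015) and Cai and Guo (2017). Their constructions hide weak regressors in one or two equations. We need order $k$ equations, and this creates a further difficulty: shared regressors produce visible correlations among the children. We cancel those correlations exactly by adding regression coefficients among the children themselves. The cancellation stays within the sparsity budget and changes $\omega_{ij}$ by order $\min(1,\psi)$.

**Corollary 1.** *Assume (C3), $p\ge n$ and $i,j\le p-k$.*

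*(a) If $k^2\log p\le n$ or $k\log p\le n^{2/3}$, then*

$$\mathcal R_{ij}\asymp\frac1{\sqrt n}+\frac{k\log p+\sqrt{k^3\log p}}{n},\qquad \mathcal R_j\asymp\frac{k\log p+\sqrt{k^3\log p}}{n}.$$

*(b) Without the restriction in (a), the bounds of Theorem 2 are attained within a factor $C\sqrt{\log p}$.*

*(c) As $n\to\infty$, $\mathcal R_{ij}=O(n^{-1/2})$ if and only if $k^3\log p+k^2\log^2p=O(n)$.*

For example, take $p=n^2$ and $k\asymp n^{2/5}$. Any given entry of $\mathbf L$ or $\mathbf D$ can then be estimated at rate $n^{-1/2}$. The optimal rate for $\omega_{ij}$ is nevertheless $n^{-2/5}\sqrt{\log n}$. The bound obtained from sparsity of $\Omega$ alone is $n^{-1/5}\log n$.

### 3.2. The whole matrix

Steps 1 and 2 also give an estimator of the whole matrix. Using part 2, put

$$\bar\beta_{tm}=(\tilde\beta_{tm}+Y_{tm})\,1\{|\tilde\beta_{tm}+Y_{tm}|>\lambda\}.$$

Form $\bar{\mathbf L}$ from these coefficients, let $\bar{\mathbf D}=\operatorname{diag}(\widehat\sigma_t^2)$, and set $\bar\Omega=\bar{\mathbf L}^T\bar{\mathbf D}^{-1}\bar{\mathbf L}$.

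**Theorem 3.** *Assume (C1)–(C3) and $k^2\log p\le n$. With probability at least $1-C/p$,*

$$\|\bar\Omega-\Omega\|_{(1,1)}\le C\sqrt{k^3\log p/n}.$$

*Conversely, every estimator $\check\Omega$ satisfies*

$$\sup_{\Omega\in\mathcal U(k)}\mathrm P\Big(\|\check\Omega-\Omega\|_{(1,1)}\ge c\sqrt{k^3\log p/n}\Big)\ge\frac13.$$

For symmetric matrices, the $(1,1)$ norm dominates the spectral norm. For Gaussian data, the rate of Wang et al. (2020) is therefore attainable in a stronger norm without sure screening, and in that norm it cannot be improved. Theorem 3 makes no optimality claim in the spectral norm, where the same proof gives the smaller bound $Ck\tau$.

## 4. Discussions

Estimating an entry of $\Omega$ can be harder than estimating any entry of its Cholesky factor, because errors from many regressions accumulate. Pooling the regressions limits this accumulation, and Theorem 2 shows that what remains is unavoidable.

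The lower bounds apply to any family of distributions that contains those in (C1). The upper bounds use normality and a known order of the variables, and their tuning depends on $k$ and $\kappa$. We have not optimized the constants or studied finite sample performance. Outside the range of Corollary 1(a), our bounds can differ by a factor of up to order $\sqrt{\log p}$. We also leave open the case $p\le k^3$, in which there is less room to hide shared regressors.

## Appendix

For $\Omega\in\mathcal U(k)$, we have $\kappa^{-1}\le\boldsymbol\ell_t^T\Sigma\boldsymbol\ell_t=\sigma_t^2\le\operatorname{var}(X_t)\le\kappa$. Hence $\|\mathbf L\|\le\kappa$, and the weights in (2.2) satisfy $\|\mathbf w\|\le\kappa^2$ and $\|\mathbf w\|_1\le\kappa^2\sqrt k$.

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1, after whitening). Let $\widehat\Sigma$ be based on at least $n/8$ observations, let $V$ be a fixed subspace, and let $z>0$. With probability at least $1-2e^{-z}$,

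$$|\mathbf a^T(\widehat\Sigma-\Sigma)\mathbf b|\le C\Big(\sqrt{\tfrac{\dim V+z}{n}}+\tfrac{\dim V+z}{n}\Big)\|\mathbf a\|\|\mathbf b\|\quad\text{for all }\mathbf a,\mathbf b\in V.\tag{A.1}$$

Put $\boldsymbol\delta_t=\boldsymbol\beta_t-\tilde{\boldsymbol\beta}_t$. Its support $S_t$ has at most $2k$ elements. On either part 2 or part 3, write

$$\mathbf Y_t=\boldsymbol\delta_t+\mathbf b_t+\boldsymbol\xi_t,\qquad \mathbf b_t=(\Theta_t\widehat\Sigma_t-\mathbf I)\boldsymbol\delta_t,\qquad \boldsymbol\xi_t=\Theta_t\mathbf X_t^T(\mathbf y_t-\mathbf X_t\boldsymbol\beta_t)/n_0.$$

Let $\mathcal F_t$ be generated by the earlier parts and the first $t$ columns of the current part. Both $\Theta_t$ and $\mathbf b_t$ are $\mathcal F_{t-1}$-measurable, and

$$\xi_{tm}\mid\mathcal F_{t-1}\sim N(0,\sigma_t^2v_{tm}/n_0),\qquad \sigma_t^2v_{tm}/n_0\le\bar v:=2\kappa^2/n_0.\tag{A.2}$$

Theorem 1 rests on two lemmas.

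**Lemma A.1.** *Under (C1) and (C2), with probability at least $1-C/p$, the following hold on both parts 2 and 3, for all $t$, all $m<t$ and all index sets $S$:*

$$\|\boldsymbol\delta_t\|^2\le Ck\tau^2,\qquad \|(\mathbf b_t)_S\|^2\le C\lceil|S|/s\rceil k^2\tau^4,\tag{A.3}$$

$$|\tilde\beta_{tm}+Y_{tm}-\beta_{tm}|\le\lambda,\qquad |\widehat\sigma_t^2-\sigma_t^2|\le C(\tau+k\tau^2).\tag{A.4}$$

**Proof.** Each union bound below has failure probability at most $C/p$. Recall that $k\tau^2\le c_0$.

The first bound follows from the usual argument for the Dantzig selector. For $m<t$, we have $\mathbf e_m^T\Sigma\boldsymbol\ell_t=0$. Applying (A.1) to the spans of all pairs $(\mathbf e_m,\boldsymbol\ell_t)$ shows that every $\boldsymbol\beta_t$ is feasible in Step 1. The error $\Delta$ of the untruncated selector therefore satisfies

$$\|\Delta\|_1\le2\sqrt k\|\Delta\|,\qquad \|\widehat\Sigma_t\Delta\|_\infty\le2K_1\tau.$$

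Order its coordinates by magnitude and cut them into blocks of size $k$. The norms of the blocks sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt k\le3\|\Delta\|$. Applying (A.1) to all coordinate subspaces of dimension at most $2k$ gives

$$(\kappa^{-1}-C\sqrt k\tau)\|\Delta\|^2\le\Delta^T\widehat\Sigma_t\Delta\le4K_1\sqrt k\tau\|\Delta\|.$$

Thus $\|\Delta\|\le C\sqrt k\tau$ for small $c_0$. Since $\boldsymbol\beta_t$ is $k$-sparse, truncation at most doubles the error.

Let $\Sigma_t$ be the covariance matrix of the first $t-1$ variables. Apply (A.1) to the at most $p^{2s+1}$ subspaces $\Sigma_t^{-1}\mathbb R^S+\mathbb R^{S'}$ with $|S|,|S'|\le s$. It follows that $\Sigma_t^{-1}$ satisfies (2.3) for every $t$, so $\Theta_t$ does too.

Split $\boldsymbol\delta_t$ into at most $3k/s$ disjointly supported $s$-sparse vectors. Their norms sum to at most $\sqrt{3k/s}\,\|\boldsymbol\delta_t\|$. For $|S|\le s$, (2.3) then gives

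$$\|(\mathbf b_t)_S\|\le K_2\sqrt s\,\tau\sqrt{3k/s}\,\|\boldsymbol\delta_t\|\le Ck\tau^2.$$

Partitioning a general $S$ into sets of size at most $s$ completes (A.3).

By (A.2), $\max_{t,m}|\xi_{tm}|\le C\tau$. This proves the first bound in (A.4) for large $K_3$. Finally, $\tilde{\boldsymbol\ell}_t^T\Sigma\tilde{\boldsymbol\ell}_t=\sigma_t^2+\boldsymbol\delta_t^T\Sigma\boldsymbol\delta_t$. The second bound follows by applying (A.1) to each $\tilde{\boldsymbol\ell}_t$, conditionally on part 1. ∎

**Lemma A.2.** *Under (C1) and (C2), with probability at least $1-C/p$, we have $|\widehat J|\le k$ and $\operatorname{dist}(\boldsymbol\theta_j,\mathcal V)^2\le C\psi_s$.*

**Proof.** Condition on parts 1 and 2, and suppose that their bounds in Lemma A.1 hold. Then $\widehat J\subseteq J$, and $|\beta_{tj}|\le2\lambda$ for $t\in J\setminus\widehat J$. Hence

$$\Big\|\sum_{t\in J\setminus\widehat J}w_t\boldsymbol\ell_t\Big\|^2\le\|\mathbf L\|^2\sum_{t\in J\setminus\widehat J}w_t^2\le Ck\lambda^2\le C\psi_s.\tag{A.5}$$

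All remaining sums over $t$ run over $\widehat J$, and the quantities from Step 2 refer to part 3. Put $\mu_{tm}=\delta_{tm}+b_{tm}$ and $W_m=\sum_t\mu_{tm}^2$.

We first compare $R_m$ with $W_m$. Successive conditioning in (A.2) gives

$$\mathrm E\exp\Big(y\sum_t\mu_{tm}\xi_{tm}-\tfrac12y^2\bar vW_m\Big)\le1\quad\text{for all real }y,$$

$$\mathrm E\exp\Big(y\sum_t(\xi_{tm}^2-\sigma_t^2v_{tm}/n_0)\Big)\le\exp(2ky^2\bar v^2)\quad\text{for }|y|\le1/(4\bar v).$$

Take $y=\pm1/(2\bar v)$ in the first inequality and optimize over $y$ in the second. By Markov's inequality, with probability at least $1-C/p$, every $m$ satisfies

$$\Big|\sum_t\mu_{tm}\xi_{tm}\Big|\le\frac{W_m}{4}+C\tau^2,\qquad \Big|\sum_t(\xi_{tm}^2-\sigma_t^2v_{tm}/n_0)\Big|\le\frac{C\psi}{k}.$$

Intersect this event with that of Lemma A.1. Replacing $\sigma_t^2$ by $\widehat\sigma_t^2$ changes the second sum by at most

$$\frac{Ck(\tau+k\tau^2)}{n}\le C\Big(\frac{\sqrt{k\log p}}{n}+k^2\tau^4\Big)\le\frac{C\psi_s}{k}.$$

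Consequently,

$$|R_m-W_m|\le W_m/2+C\psi_s/k\quad\text{for all }m.\tag{A.6}$$

Since (A.3) holds for all sets and $N\ge s$,

$$\frac1N\sum_{m\in\widehat H}W_m\le\frac2N\sum_t\big(\|\boldsymbol\delta_t\|^2+\|(\mathbf b_t)_{\widehat H}\|^2\big)\le C\Big(\frac{k^2\tau^2}{N}+\frac{k^3\tau^4}{s}\Big)\le\frac{C\psi_s}{k}.$$

The last step uses $N\ge\sqrt{k^3\log p}$. A score outside $\widehat H$ is at most the average score inside it. Applying (A.6) twice gives

$$\max_{m\notin\widehat H}W_m\le C\psi_s/k.\tag{A.7}$$

Now put $\boldsymbol\gamma=\sum_tw_t\boldsymbol\delta_t=\sum_tw_t(\boldsymbol\mu_t)_{S_t}-\sum_tw_t(\mathbf b_t)_{S_t}$, where restrictions are padded with zeros. By the Cauchy–Schwarz inequality and (A.7),

$$\sum_{m\notin\widehat H}\Big(\sum_{t:\,m\in S_t}w_t\mu_{tm}\Big)^2\le\sum_{m\notin\widehat H}W_m\sum_{t:\,m\in S_t}w_t^2\le\frac{C\psi_s}{k}\sum_t|S_t|w_t^2\le C\psi_s.$$

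By (A.3),

$$\Big\|\sum_tw_t(\mathbf b_t)_{S_t}\Big\|^2\le\|\mathbf w\|_1^2\max_t\|(\mathbf b_t)_{S_t}\|^2\le Ck^4\tau^4/s.$$

Thus $\|\boldsymbol\gamma_{\widehat H^c}\|^2\le C\psi_s$. Finally, $\sum_tw_t\boldsymbol\ell_t=\sum_tw_t\tilde{\boldsymbol\ell}_t-\boldsymbol\gamma$, and $\sum_tw_t\tilde{\boldsymbol\ell}_t-\boldsymbol\gamma_{\widehat H}$ belongs to $\mathcal V$. Together with (2.2) and (A.5), this proves the lemma. ∎

**Proof of Theorem 1.** Condition on the first three parts, on the event of Lemma A.2. The space $\mathcal V+\operatorname{span}(\boldsymbol\theta_j)$ has dimension at most $Cn\psi$. By (A.1), with probability at least $1-2/p$, the bilinear form $\widehat\Sigma-\Sigma$ from part 4 has norm at most $\epsilon=C\sqrt\psi$ on this space. For small $c_0$, we have $\epsilon\le1/(2\kappa)$.

The objective $f$ in (2.4) satisfies

$$f(\boldsymbol\theta_j+\Delta)-f(\boldsymbol\theta_j)=\tfrac12\Delta^T\widehat\Sigma\Delta+\Delta^T(\widehat\Sigma-\Sigma)\boldsymbol\theta_j.$$

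The orthogonal projection of $\boldsymbol\theta_j$ on $\mathcal V$ is feasible. Write $\Delta_j=\widehat{\boldsymbol\theta}_j-\boldsymbol\theta_j$ and $d_j=\operatorname{dist}(\boldsymbol\theta_j,\mathcal V)$. Comparing objective values gives

$$\|\Delta_j\|^2/(4\kappa)-\epsilon\kappa\|\Delta_j\|\le\kappa d_j^2+\epsilon\kappa d_j.$$

Hence $\|\Delta_j\|^2\le C(d_j^2+\epsilon^2)\le C\psi_s$. On the exceptional event, $\|\Delta_j\|\le2\kappa$. Since $1/p\le\psi$, the first bound in (2.6) follows. After decreasing $c_0$, it also holds for each half sample.

Using $\Sigma\boldsymbol\theta_j=\mathbf e_j$, the difference between (2.5) and $\omega_{ij}$ equals

$$-\boldsymbol\theta_i^T(\widehat\Sigma-\Sigma)\boldsymbol\theta_j-\Delta_i^T\Sigma\Delta_j-\Delta_i^T(\widehat\Sigma-\Sigma)\widehat{\boldsymbol\theta}_j-\boldsymbol\theta_i^T(\widehat\Sigma-\Sigma)\Delta_j.$$

The halves are independent. The last three terms therefore have total expected absolute value at most $C(\psi_s+\sqrt{\psi_s/n})\le C\psi_s$. Averaging over the halves proves the second bound in (2.6).

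The leading term is an average of $n$ independent copies of $\omega_{ij}-(\boldsymbol\theta_i^T\mathbf x)(\boldsymbol\theta_j^T\mathbf x)$. This variable has mean zero, variance $\omega_{ii}\omega_{jj}+\omega_{ij}^2\in[\kappa^{-2},2\kappa^2]$ and a bounded third absolute moment. This gives the risk bound. Under the last condition of the theorem, $k^3\tau^2\to0$ and $\sqrt n\,\psi\to0$, so $\sqrt n\,\psi_s\to0$. The Berry–Esseen theorem completes the proof. ∎

We next construct the distributions for Theorem 2. Assume (C3), and define

$$g=\max\Big\{1,\Big\lfloor\sqrt{\tfrac{k}{100\log p}}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{k}{4g}\Big\rfloor,\qquad d=rg,\qquad M=gd,\qquad h=r/g.$$

These choices give

$$k/8\le d\le k/4,\qquad M\le\min(d^2,k^{3/2}/4),\qquad M\tau^2\ge\psi/200.\tag{A.8}$$

If $g\ge2$, then also $h=d/g^2\ge12\log p$.

Divide $d$ rows into $r$ groups of size $g$. Let $\mathbf P\in\{0,1\}^{d\times M}$ be random: independently for every column and group, place a single one uniformly in that group. Let $\mathcal G$ be the event that, for all $t\ne t'$ and $m\ne m'$,

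$$(\mathbf P\mathbf P^T)_{tt}\le2d,\qquad (\mathbf P\mathbf P^T)_{tt'}\le2r,\qquad (\mathbf P^T\mathbf P)_{mm'}\le2h.\tag{A.9}$$

If $g=1$, this event is certain. Otherwise, each count is identically zero or is binomial with mean $d$, $r$ or $h$, respectively. By Chernoff's bound, each inequality fails with probability at most $e^{-h/3}\le p^{-4}$. There are at most $d^2+M^2\le p$ inequalities, so $\mathrm P(\mathcal G)\ge1-p^{-3}$.

For a constant $0<c_1\le1/72$ to be chosen, put

$$\eta=c_1\min(1,M\tau^2),\qquad a^2=\frac{\eta}{rd},\qquad \mathbf u=d^{-1/2}\mathbf 1_d,\qquad \mathbf U=\mathbf I_d+\mathbf u\mathbf u^T.$$

Let $\mathbf A$ be the lower triangular matrix with positive diagonal such that

$$\mathbf A\mathbf A^T=\mathbf I_d+a^2\mathbf P\mathbf P^T.\tag{A.10}$$

Below, absolute values and inequalities for matrices are entrywise.

**Lemma A.3.** *On $\mathcal G$,*

$$\|a\mathbf P\|^2\le4\eta,\qquad \|\mathbf A-\mathbf I\|\le6\eta,\qquad |\mathbf A^{-1}|\le2\mathbf U,$$

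$$\|\mathbf A\mathbf u\|^2\ge1+\eta/2,\qquad \|a\mathbf P^T\mathbf A\mathbf u\|^2\ge\eta/4.$$

**Proof.** Put $\mathbf G=a^2\mathbf P\mathbf P^T$. By (A.9), $0\le\mathbf G\le2\eta\mathbf U$. Since $\|\mathbf U\|=2$, the first bound follows. We also have $\mathbf U^2=\mathbf I+3\mathbf u\mathbf u^T\le3\mathbf U$.

Consider the compact convex set of lower triangular matrices $\mathbf F$ with $|\mathbf F|\le3\eta\mathbf U$. Map $\mathbf F$ to the lower triangular part of $\mathbf G-\mathbf F\mathbf F^T$, with its diagonal halved. This continuous map preserves the set because $2\eta+27\eta^2\le3\eta$. By Brouwer's theorem it has a fixed point $\mathbf F$. Then $(\mathbf I+\mathbf F)(\mathbf I+\mathbf F)^T=\mathbf I+\mathbf G$, and $\mathbf I+\mathbf F$ has positive diagonal. Uniqueness of the Cholesky factor gives $\mathbf A=\mathbf I+\mathbf F$. It follows that $\|\mathbf A-\mathbf I\|\le6\eta$ and

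$$|\mathbf A^{-1}|\le\sum_{l\ge0}(3\eta\mathbf U)^l\le\mathbf I+\frac{3\eta}{1-9\eta}\mathbf U\le2\mathbf U.$$

Each column of $\mathbf P$ has $r$ ones, so $\|a\mathbf P^T\mathbf u\|^2=a^2Mr^2/d=\eta$. Therefore

$$\|\mathbf A\mathbf u\|^2=\|\mathbf A^T\mathbf u\|^2+\|\mathbf F\mathbf u\|^2-\|\mathbf F^T\mathbf u\|^2\ge1+\eta-36\eta^2\ge1+\eta/2.$$

Finally, $\mathbf A\mathbf u\ge(1-6\eta)\mathbf u\ge\mathbf u/2$. Since $\mathbf P\ge0$, the last bound follows. ∎

Write $\mathbf x=(\mathbf x_-^T,\mathbf x_+^T)^T$, where $\mathbf x_+$ contains the last $d$ variables. Choose disjoint sets $V_1,\dots,V_M\subseteq\{1,\dots,p-d\}\setminus\{i,j\}$, each of size

$$q=\lfloor(p-k)/M\rfloor\ge p/(4M).$$

Draw $\mathbf P$ conditionally on $\mathcal G$. Independently, draw each $\pi_m$ uniformly from $V_m$. Let $\mathbf P_\pi$ be the $d\times(p-d)$ matrix whose column $\pi_m$ is column $m$ of $\mathbf P$, with all other columns zero. Let $\mathbf f\in\mathbb R^{p-d}$ be the indicator of the set $\{i,j\}$. For a constant $\rho>0$, consider the model

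$$\mathbf x_+=\rho\,\mathbf u\mathbf f^T\mathbf x_-+\mathbf A^{-1}(a\mathbf P_\pi\mathbf x_-+\boldsymbol\zeta),\tag{A.11}$$

where $\mathbf x_-$ and $\boldsymbol\zeta$ are independent standard normal vectors. Let $\mathbb P_1$ be the mixture over $(\mathbf P,\pi)$ of the laws of $n$ observations from (A.11). Let $\mathbb P_0$ be their law in the null model, in which $a=0$ and $\mathbf A=\mathbf I$.

**Lemma A.4.** *If $30c_1\le1-3/\nu$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$.*

**Proof.** Replace $\mathbf x_+$ by $\mathbf x_+-\rho\mathbf u\mathbf f^T\mathbf x_-$. This invertible transformation is the same in every model, and it makes the null covariance matrix equal to $\mathbf I$. By (A.10), the alternative covariance matrix becomes

$$\mathbf I+\Gamma,\qquad \Gamma=\begin{pmatrix}\mathbf 0&\mathbf B_\pi^T\\ \mathbf B_\pi&\mathbf 0\end{pmatrix},\qquad \mathbf B_\pi=a\mathbf A^{-1}\mathbf P_\pi.$$

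Put $\mathbf B=a\mathbf A^{-1}\mathbf P$. Since $\|\mathbf A^{-1}\|\le1$, we have $\|\mathbf B\|^2\le4\eta$.

Let primes denote an independent draw. For the Gaussian densities $\phi_0,\phi,\phi'$ with covariance matrices $\mathbf I,\mathbf I+\Gamma,\mathbf I+\Gamma'$, direct integration gives $\int\phi\phi'/\phi_0=\det(\mathbf I-\Gamma\Gamma')^{-1/2}$. Hence

$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathrm E\det(\mathbf I-\mathbf Q)^{-n},\qquad \mathbf Q=\mathbf B_S(\mathbf B'_S)^T,$$

where $S=\{m:\pi_m=\pi_m'\}$ and $\mathbf B_S$ contains the columns in $S$. Since $\|\mathbf Q\|\le1/2$ and $|\operatorname{tr}\mathbf Q^l|\le\|\mathbf Q\|_F^2\|\mathbf Q\|^{l-2}$ for $l\ge2$,

$$-\log\det(\mathbf I-\mathbf Q)\le\operatorname{tr}\mathbf Q+\|\mathbf Q\|_F^2.$$

Lemma A.3 gives $|\mathbf B|\le2a\mathbf U\mathbf P$. Using $r^2/d=h$, we obtain

$$|\mathbf B|^T|\mathbf B'|\le4a^2(\mathbf P^T\mathbf P'+3h\mathbf 1\mathbf 1^T).\tag{A.12}$$

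Put $O_m=(\mathbf P^T\mathbf P')_{mm}$. As $a^2h=\eta/M$,

$$\operatorname{tr}\mathbf Q\le\frac{\eta}{M}\sum_{m\in S}(4O_m/h+12).$$

Inequality (A.12) also holds with the same draw on both sides. Together with (A.9), it bounds the diagonal entries of $|\mathbf B^T\mathbf B|$ by $16\eta/d$ and the other entries by $20\eta/M$. The same is true for $\mathbf B'$. Since $M\le d^2$ and $\eta\le1/72$,

$$\|\mathbf Q\|_F^2=\sum_{m,m'\in S}(\mathbf B^T\mathbf B)_{mm'}(\mathbf B'^T\mathbf B')_{mm'}\le|S|\Big(\frac{256\eta^2}{d^2}+\frac{400\eta^2}{M}\Big)\le\frac{10\eta|S|}{M}.$$

With $y=n\eta/M\le c_1\log p$, we have shown that

$$\det(\mathbf I-\mathbf Q)^{-n}\le\prod_{m\in S}\exp\{y(4O_m/h+22)\}.$$

In the expectation of the right side, remove the conditioning of both patterns on $\mathcal G$. This costs at most a factor $\mathrm P(\mathcal G)^{-2}$. The $O_m$ are then independent $\operatorname{Bin}(r,1/g)$ variables, independent of $S$. If $g=1$, then $O_m=h$. If $g\ge2$, then $4y/h\le1$, and

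$$\mathrm Ee^{4yO_m/h}\le\exp\{h(e^{4y/h}-1)\}\le e^{8y}.$$

In both cases, each factor has expectation at most $e^{30y}\le p^{30c_1}$. Each index belongs to $S$ independently with probability $1/q$. Moreover, $M/q\le4M^2/p\le p^{3/\nu-1}/4$. Therefore

$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le\frac{(1+p^{30c_1}/q)^M}{(1-p^{-3})^2}\le\frac{e^{1/4}}{(1-p^{-3})^2}<2.$$

The total variation distance is at most half the square root of $\chi^2$. ∎

**Proof of Theorem 2.** The precision matrix in (A.11) is $\Omega=\mathbf T^T\mathbf T$, where

$$\mathbf T=\begin{pmatrix}\mathbf I&\mathbf 0\\-\rho\mathbf A\mathbf u\mathbf f^T-a\mathbf P_\pi&\mathbf A\end{pmatrix}.$$

This matrix is lower triangular with positive diagonal, so it has the same support as $\mathbf L$. By (A.9), each row has at most $3d+2\le k$ nonzero entries. Each column has at most $d+1$. Lemma A.3 gives

$$\|\mathbf T-\mathbf I\|\le2\rho+2\sqrt\eta+6\eta.$$

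Choose $\rho$ and $c_1$ so that this is at most $1-\kappa^{-1/2}$ and Lemma A.4 applies. The singular values of $\mathbf T$ then lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Thus every alternative belongs to $\mathcal U(k)$, as does the null precision matrix $\Omega^0$.

We have $\omega_{ij}=1\{i=j\}+\rho^2\|\mathbf A\mathbf u\|^2$. The coordinates of $\Omega\mathbf e_j$ at $\pi_1,\dots,\pi_M$ form the vector $\rho a\mathbf P^T\mathbf A\mathbf u$, and they vanish under the null. By Lemma A.3, every alternative satisfies

$$\omega_{ij}-\omega^0_{ij}\ge\rho^2\eta/2,\qquad \|(\Omega-\Omega^0)\mathbf e_j\|\ge\rho\sqrt\eta/2.$$

For either target, let $\mathcal E$ be the event that an estimator is closer to the null value than half this separation. Lemma A.4 gives $\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge1/2$. Under some member of $\mathcal U(k)$, the error is therefore at least half the separation with probability at least $1/4$. By (A.8), both $\mathcal R_{ij}$ and $\mathcal R_j$ are at least $c\min(1,\psi)$.

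For the parametric term, compare $\mathbf I$ with $\mathbf I+c_2n^{-1/2}(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$. For small $c_2$, both belong to $\mathcal U(k)$, and the Kullback–Leibler divergence between the sample laws is at most $Cc_2^2\le1/2$. Pinsker's inequality and the same testing argument give $\mathcal R_{ij}\ge cn^{-1/2}$. ∎

**Proof of Corollary 1.** Use Theorem 1 with $s=k$ when $\psi\le c_0$, and note that the zero estimator always has bounded risk. This gives

$$\mathcal R_{ij}\le C\min\{1,n^{-1/2}+\psi+k^3\tau^4\},\qquad \mathcal R_j\le C\min\{1,\psi+k^3\tau^4\}.$$

If $k^2\log p\le n$, then $k^3\tau^4\le k\tau^2$. If $k\log p\le n^{2/3}$, then $k^3\tau^4\le\sqrt{k^3\log p}/n$. In both cases $\psi\le2$, so Theorem 2 proves (a).

Part (b) follows from $\min(1,k^3\tau^4)\le k^{3/2}\tau^2\le\psi\sqrt{\log p}$.

The condition in (c) is equivalent to $\psi=O(n^{-1/2})$, which is necessary by Theorem 2. It also implies $k^3\tau^4=O(\psi)$, so it is sufficient. ∎

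**Proof of Theorem 3.** Work on the event of Lemma A.1. Since $k\tau\le1$, the entries of $\bar{\mathbf L}-\mathbf L$ and of $\bar{\mathbf D}^{-1}-\mathbf D^{-1}$ are at most $C\tau$ in absolute value. The support of $\bar{\mathbf L}$ is contained in that of $\mathbf L$. Thus the absolute row and column sums of $\bar{\mathbf L}-\mathbf L$ are at most $Ck\tau$, and those of $\mathbf L$ and $\bar{\mathbf L}$ are at most $C\sqrt k$. The upper bound follows from

$$\bar\Omega-\Omega=(\bar{\mathbf L}-\mathbf L)^T\bar{\mathbf D}^{-1}\bar{\mathbf L}+\mathbf L^T(\bar{\mathbf D}^{-1}-\mathbf D^{-1})\bar{\mathbf L}+\mathbf L^T\mathbf D^{-1}(\bar{\mathbf L}-\mathbf L).$$

Since $\|\bar{\mathbf L}-\mathbf L\|\le Ck\tau$ and $\|\mathbf L\|\le\kappa$, this identity also gives the spectral norm bound mentioned after the theorem.

For the lower bound, now put $d=\lfloor k/4\rfloor$. Choose $d^2$ disjoint sets $V_{tm}\subseteq\{2,\dots,p-d\}$, indexed by $t>p-d$ and $m\le d$, each of size $q=\lfloor(p-k)/d^2\rfloor\ge4p^{1/3}$. Draw $\pi_{tm}$ independently and uniformly from $V_{tm}$. Let

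$$X_t=\rho d^{-1/2}X_1+a\sum_{m=1}^dX_{\pi_{tm}}+\varepsilon_t\quad(t>p-d),\qquad a=c_3\tau,$$

where $X_1,\dots,X_{p-d}$ and the errors are independent standard normal variables. The factor meets the sparsity requirement, $\mathbf D=\mathbf I$, and $\|\mathbf L-\mathbf I\|\le\rho+a\sqrt d\le\rho+c_3$. Hence $\Omega\in\mathcal U(k)$ for small $\rho$ and $c_3$.

On $V_{tm}$, the first column of $\Omega$ has one nonzero entry. It equals $\rho a/\sqrt d$ and is located at $\pi_{tm}$. Given $\check\Omega$, estimate $\pi_{tm}$ by the position of the largest absolute entry of its first column on $V_{tm}$. An incorrect position forces an $\ell_1$ error of at least $\rho a/\sqrt d$ on that set.

Changing one $\pi_{tm}$ gives Kullback–Leibler divergence $na^2=c_3^2\log p$. Conditionally on the other positions, Fano's inequality bounds the probability of an incorrect position from below by

$$1-\frac{c_3^2\log p+\log2}{\log q}\ge\frac12,$$

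provided $c_3^2\le1/6$. The expected fraction of incorrect positions is therefore at least $1/2$, so this fraction is at least $1/4$ with probability at least $1/3$. On that event,

$$\|\check\Omega-\Omega\|_{(1,1)}\ge\rho a\,d^{3/2}/4\ge ck^{3/2}\tau.$$

The supremum over $\mathcal U(k)$ is at least the average over this prior, which completes the proof. ∎

## References

Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8, 577–606.

Bickel, P.J., Levina, E., 2008. Regularized estimation of large covariance matrices. Ann. Statist. 36, 199–227.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615–646.

Cai, T.T., Liu, W., Zhou, H.H., 2016. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. Ann. Statist. 44, 455–488.

Candès, E., Tao, T., 2007. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Statist. 35, 2313–2351.

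Collier, O., Dalalyan, A.S., 2017. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Fan, J., Guo, S., Hao, N., 2012. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J. R. Stat. Soc. Ser. B 74, 37–65.

Huang, J.Z., Liu, N., Pourahmadi, M., Liu, L., 2006. Covariance matrix selection and estimation via penalised normal likelihood. Biometrika 93, 85–98.

Janková, J., van de Geer, S., 2015. Confidence intervals for high-dimensional inverse covariance estimation. Electron. J. Stat. 9, 1205–1229.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Lee, K., Lee, J., Lin, L., 2019. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. Ann. Statist. 47, 3413–3437.

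Liu, Y., Ren, Z., 2020. Minimax estimation of large precision matrices with bandable Cholesky factor. Ann. Statist. 48, 2428–2454.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B., 2011. Oracle inequalities and optimal inference under group sparsity. Ann. Statist. 39, 2164–2204.

Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Ren, Z., Sun, T., Zhang, C.-H., Zhou, H.H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann. Statist. 43, 991–1026.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Verzelen, N., 2010. Adaptive estimation of covariance matrices via Cholesky decomposition. Electron. J. Stat. 4, 1113–1150.

Wang, L., Chen, Z., Wang, C.D., Li, R., 2020. Ultrahigh dimensional precision matrix estimation via refitted cross validation. J. Econometrics 215, 118–130.

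Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. Ser. B 76, 217–242.
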